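\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\Pc{\mathcal{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{When Does Strategic Reasoning Help? Bold and Cautious Stopping Agents, with Application to Probability Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
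Equilibria of time-inconsistent stopping problems can be found by letting all of an agent's selves repeatedly best-respond to a stopping law. We ask for which risk preferences this reasoning benefits the agent. We consider Brownian motion in bounded smooth domains, continuous payoffs, and any continuous, strictly monotone certainty equivalent. In each dimension $d\ge2$ we prove three characterizations. A round of reasoning never hurts any self if and only if the certainty equivalent is a supremum of expected-utility ones. An equilibrium that is best for all selves always exists if and only if it is an infimum of them. Reasoning from the na\"ive law, with ties resolved by stopping, always ends at a Pareto optimal equilibrium if and only if the agent maximizes expected utility. In dimension one we find the exact conditions, which are weaker. For probability distortion, the first two become opposite functional inequalities on the distortion function. In dimension $d\ge2$, every nonlinear distortion violates all three properties and needs infinitely many rounds of reasoning in some problem.
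\end{abstract}

\section{Introduction}

An agent who does not maximize expected utility will typically want to revise his stopping plan as the state evolves. Following \cite{S55}, one regards him as a collection of selves and looks for plans from which no self deviates. \cite{HN18} and \cite{HNZ20} describe such equilibria as the fixed points of an operator $\Theta$ on stopping laws. Under $\Theta\tau$, each self takes its best action on the assumption that the others keep to $\tau$. For one-dimensional diffusions and a large class of objectives, \cite{HNZ20} show that $\Theta^n\tau$ converges to an equilibrium. Started from the na\"ive law, the iteration is a model of how a na\"ive agent learns to be sophisticated.

This paper asks whether the lesson is worth learning: \emph{for which risk preferences does strategic reasoning leave the agent better off?} A self cannot lose by its own revision while the others stand still. Under $\Theta$, however, all selves revise together, and each bears the consequences of the revisions of the others. Example~\ref{eg:ruin} shows that the loss can be nearly total. With a standard inverse $S$-shaped distortion and a payoff in $[0,1]$, the na\"ive law can be worth more than $1-\eps$ and the resulting equilibrium less than $\eps$.

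Our first objective is a complete answer for Brownian motion absorbed at the boundary of a bounded smooth domain in $\R^d$. The payoff is continuous, and the agent ranks lotteries by a continuous, strictly monotone certainty equivalent. The answer depends on how he reacts when one branch of a lottery is replaced by the certainty equivalent of that branch. Call him \emph{bold} if this never lowers the value of the lottery, and \emph{cautious} if it never raises it. For each $d\ge2$ we prove the following.
\begin{itemize}
\item Reasoning never hurts any self, in any problem, exactly when the agent is bold. This is also exactly when a single round always turns a regular stopping law into an equilibrium (Theorem~\ref{thm:bold}).
\item Every problem has an equilibrium that is best for all selves exactly when the agent is cautious (Theorem~\ref{thm:cautious}).
\item Reasoning from the na\"ive law, which stops whenever stopping at once is optimal, always leads to a Pareto optimal equilibrium exactly when the agent maximizes expected utility (Theorem~\ref{thm:naive}).
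\end{itemize}
The same theorems give the exact conditions for $d=1$. They are weaker, because a stopping law on the line generates only two-outcome lotteries.

Our second objective is to work out the consequences for a probability distortion $w$. When $d=1$, caution is the inequality
\[
w\big(a+p(b-a)\big)\ge w(a)+w(p)\big(w(b)-w(a)\big),\qquad 0\le a\le b\le1,\quad 0\le p\le 1,
\]
and boldness is the reverse inequality. Each has many nonlinear solutions. When $d\ge2$, only $w(p)\equiv p$ is bold or cautious, and every other $w$ needs infinitely many rounds of reasoning in some problem (Theorem~\ref{thm:w}). We also address two questions left open in \citet[Sections 4.3 and 5]{HNZ20} for geometric Brownian motion. The inequality above is necessary and sufficient for an optimal equilibrium to exist for all nondecreasing payoffs satisfying a growth condition (Proposition~\ref{prop:gbm}). And the two patterns of behavior observed there, in which the na\"ive law either never stops or is already an equilibrium, are not exhaustive (Example~\ref{eg:ruin}).

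Several strands of earlier work are close to ours. Caution is the axiom of negative certainty independence of \cite{D10}, who related it to a preference for one-shot resolution of uncertainty. Its representation is due to \cite{CDO15}, and its conflict with rank-dependent utility is known from these papers. Inequalities like the one above occur in the treatment of the Ellsberg paradox by \cite{Se87}. What is new here is that these static conditions characterize properties of the stopping game, in a way that depends on the dimension.

Optimal equilibria were introduced and constructed by \cite{HZ19,HZ20} for non-exponential discounting, under the sufficient condition of decreasing impatience. \cite{HW21} brought in the fine topology, which we also use, and obtained optimality within a subclass of equilibria in higher dimensions. \cite{HY21} study the iteration under model ambiguity, and \cite{Du20} studies na\"ive and sophisticated stopping under general risk preferences. \cite{HuZ24} count rounds of reasoning on a binomial tree, where the horizon bounds their number. In their five-period prospect theory examples, the value rises during the iteration. Different iterations are considered by \cite{CL18} and \cite{JY26}. To our knowledge, none of these works characterizes the preferences with any of the three properties above.

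Section~\ref{sec:setup} sets up the model. Section~\ref{sec:main} proves the characterizations, and Section~\ref{sec:dist} applies them to probability distortion. Section~\ref{sec:concl} concludes. The longer constructions are in the appendices.

\section{Stopping Laws and Risk Preferences}\label{sec:setup}

Let $\Pc$ be the set of Borel probability measures on $[0,1]$, called lotteries. It is a compact metrizable space under weak convergence. The following assumption is in force throughout.

\begin{Assumption}\label{asm}
The certainty equivalent $c:\Pc\to[0,1]$ is continuous, is strictly increasing with respect to first-order stochastic dominance, and satisfies $c(\delta_y)=y$ for all $y$.
\end{Assumption}

Expected utility corresponds to $c_v(\mu):=v^{-1}(\int v\,d\mu)$, where $v$ is a \emph{utility function}, that is, a continuous and strictly increasing function on $[0,1]$.

A \emph{problem in dimension $d$} consists of a bounded smooth domain $\X\subset\R^d$ (an open interval if $d=1$) and a continuous payoff $u:\overline\X\to(0,1)$. Under $\P_x$, the process $X$ is a Brownian motion started at $x$, with its augmented natural filtration. It is absorbed at $\zeta:=\inf\{t\ge0:X_t\notin\X\}$, and all stopping times are bounded by $\zeta$. We write $c_x[Z]$ for the certainty equivalent of the $\P_x$-law of $Z$, and set
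\[
J(x;\sigma):=c_x[u(X_\sigma)].
\]
For a Borel set $D\subseteq\X$, put
\[
T_D:=\inf\{t>0:X_t\in D\}\wedge\zeta,\qquad J_D(x):=J(x;T_D).
\]

The next notions are those of \cite{HNZ20}. A \emph{stopping law} is a Borel map $\tau:\X\to\{0,1\}$. It prescribes stopping on its kernel $D=\ker\tau:=\{\tau=0\}$. Its \emph{value} is
\[
V_\tau:=u\ \text{ on }D,\qquad V_\tau:=J_D\ \text{ on }\X\setminus D.
\]
One round of reasoning turns $\tau$ into the law $\Theta\tau$ given by
\begin{equation}\label{Theta}
\ker\Theta\tau:=\{J_D<u\}\cup\big(D\cap\{J_D=u\}\big).
\end{equation}

\begin{Definition}
A stopping law $\tau$ is an equilibrium if $\Theta\tau=\tau$. An equilibrium $\tau$ is optimal if $V_\tau\ge V_{\tau'}$ on $\X$ for every equilibrium $\tau'$. It is Pareto optimal if no equilibrium $\tau'$ satisfies $V_{\tau'}\ge V_\tau$ and $V_{\tau'}\ne V_\tau$. The na\"ive law $\hat\tau$ is the law with kernel
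\[
N:=\Big\{x\in\X:\ \sup_\sigma J(x;\sigma)=u(x)\Big\}.
\]
\end{Definition}

Thus the na\"ive agent resolves ties by stopping. To see that $N$ is Borel, write $X=x+W$ and fix a stopping time $\sigma$ of $W$. The exit time of $x+W$ is almost surely continuous at each $x$, so $x\mapsto J(x;\sigma\wedge\zeta)$ is continuous. Hence $\sup_\sigma J(\cdot\,;\sigma)$ is lower semicontinuous, and $N$ is closed in $\X$.

We need some classical potential theory; see \cite{BG68} and \cite{Do84}. Let $D^r:=\{x\in\X:\P_x[T_D=0]=1\}$ be the set of regular points of $D$. A set is \emph{polar} if, from every starting point, it is almost surely not visited at positive times.
\begin{itemize}
\item[(P1)] The set $D^r$ is Borel, finely closed, and contained in the fine closure of $D$. The set $D\setminus D^r$ is polar. Almost surely, $T_{D^r}=T_D$ and $X_{T_D}\in D^r\cup\partial\X$. For $x\in\X\setminus D^r$, $T_D>0$ $\P_x$-a.s. A finely open Borel set $S$ satisfies $S\subseteq S^r$, so it is polar only if it is empty.
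\item[(P2)] For continuous $g$, the map $x\mapsto\E_x[g(X_{T_D})]$ is Borel and finely continuous on $\X$. Indeed, it is excessive if $g$ is nonnegative and superharmonic near $\overline\X$, and every polynomial is a difference of two such functions. Consequently, $J_D$ is Borel and finely continuous.
\item[(P3)] (Quasi-Lindel\"of property.) The union of any family of finely open sets differs from the union of some countable subfamily by a polar set.
\end{itemize}
When $d=1$, $D^r$ is the closure of $D$ in $\X$. We then call the components of $\X\setminus D^r$ the \emph{gaps} of $D$.

A stopping law is \emph{regular} if its kernel $D$ satisfies $D\subseteq D^r$. When $d=1$, every law is regular.

\begin{Lemma}\label{lem:eq}
Let $\tau$ have kernel $D$.
\begin{itemize}
\item[(i)] $\tau$ is an equilibrium if and only if $J_D\ge u$ on $\X$, with equality on $D$. In that case $V_\tau=J_D$.
\item[(ii)] If $J_D\ge u$ on $\X$, then $D^r$ is the kernel of an equilibrium with value $J_D$.
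\item[(iii)] If $\tau$ is regular, then $\ker\Theta\tau=D\cup\{J_D<u\}$, the law $\Theta\tau$ is regular, and $\Theta^n\tau$ converges pointwise to an equilibrium.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{Theta}, $\tau$ is an equilibrium if and only if $J_D\ge u$ off $D$ and $J_D\le u$ on $D$. Since $J_D=u$ on $D^r$, the finely open set $\{J_D<u\}$ then lies in the polar set $D\setminus D^r$, and so is empty. This gives (i), and (ii) follows because $J_{D^r}=J_D$.

The first two claims in (iii) follow from \eqref{Theta}, (P1) and (P2). For the third we argue as in \citet[Theorem 3.1]{HNZ20}. The kernels $D_n$ of $\Theta^n\tau$ increase to a set $D_\infty\subseteq D_\infty^r$. We have $T_{D_n}\downarrow T_{D_\infty}$, so $J_{D_n}\to J_{D_\infty}$. Off $D_\infty$, $J_{D_n}\ge u$ for every $n$, and hence $J_{D_\infty}\ge u$.
\end{proof}

\begin{Definition}[Caution and Boldness]\label{def:cb}
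For $d\ge2$, $c$ is cautious in dimension $d$ if
\begin{equation}\label{NCI}
c\big(\lambda\mu+(1-\lambda)\nu\big)\ge c\big(\lambda\delta_{c(\mu)}+(1-\lambda)\nu\big)\qquad\text{for all }\mu,\nu\in\Pc,\ \lambda\in[0,1].
\end{equation}
It is cautious in dimension one if
\begin{equation}\label{NCI1}
c\big(\lambda\mu+(1-\lambda)\nu\big)\ge c\big(\lambda\delta_{c(\mu)}+(1-\lambda)\delta_{c(\nu)}\big)
\end{equation}
whenever $\lambda\in[0,1]$ and $\mu,\nu$ are carried by a common two-point set. Boldness in dimension $d$ is defined by reversing the corresponding inequality.
\end{Definition}

\begin{Remark}\label{rem:rep}
Let $\check\mu$ be the image of $\mu$ under $y\mapsto1-y$. Then $c$ is bold if and only if $\mu\mapsto1-c(\check\mu)$ is cautious. Condition \eqref{NCI} is negative certainty independence. By the representation theorem of \cite{CDO15}, a map $c$ satisfying Assumption~\ref{asm} obeys \eqref{NCI} if and only if $c=\inf_{v\in\mathcal V}c_v$ for some family $\mathcal V$ of utility functions. By reflection, boldness in dimension $d\ge2$ means $c=\sup_{v\in\mathcal V}c_v$. The proofs below use only Definition~\ref{def:cb}.
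\end{Remark}

\begin{Lemma}\label{lem:cond}
Let $Z$ take values in $[0,1]$, and let $\xi$ be its conditional $\P_x$-law given some $\sigma$-field. If $c$ satisfies \eqref{NCI}, then $c_x[Z]\ge c_x[c(\xi)]$. If $c$ satisfies the reverse of \eqref{NCI}, the reverse inequality holds.
\end{Lemma}

\begin{proof}
The law of $Z$ is $\E_x[\xi]$. If $\xi$ takes finitely many values, replace them by their certainty equivalents one at a time. In general, approximate $\xi$ uniformly by finitely valued random elements of the compact space $\Pc$, and use the continuity of $c$.
\end{proof}

For $d=1$ we use \emph{chords}. For a function $g$ with values in $[0,1]$ and $a<b$, let
\[
C_{a,b}\,g(x):=c\Big(\frac{b-x}{b-a}\,\delta_{g(a)}+\frac{x-a}{b-a}\,\delta_{g(b)}\Big),\qquad x\in[a,b].
\]
On the closure of a gap $(a,b)$ of $D$ we have $J_D=C_{a,b}\,u$. Caution in dimension one says that
\begin{equation}\label{chord}
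C_{a',b'}(C_{a,b}\,g)\le C_{a,b}\,g\quad\text{on }[a',b'],\qquad\text{whenever }[a',b']\subseteq[a,b],
\end{equation}
and boldness in dimension one says the reverse.

\section{Bold, Cautious, and Expected Utility Agents}\label{sec:main}

\subsection{Test Problems}

All our necessity proofs use one construction. Take a bounded smooth domain $\X$, a continuous $f:\partial\X\to(0,1)$, and disjoint compact sets $K_1,\dots,K_n\subset\X$, where $n\ge0$. Each $K_j$ is a closed spherical shell of positive thickness if $d\ge2$, and a union of two nondegenerate closed intervals if $d=1$. Put $D_0:=\emptyset$, $D_j:=K_1\cup\dots\cup K_j$, $F_{-1}:=f$, and define recursively
\begin{equation}\label{Fj}
F_j(x):=c_x\big[F_{j-1}(X_{T_{D_j}})\big],\qquad x\in\overline\X,\quad 0\le j\le n.
\end{equation}
The set $\X\setminus D_j$ satisfies the exterior cone condition, so $F_j:\overline\X\to(0,1)$ is continuous. Moreover, $F_j=F_{j-1}$ on $D_j\cup\partial\X$. We call $(\X,f,K_1,\dots,K_n)$ a \emph{cascade of length $n$} if
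\begin{equation}\label{casc}
F_{j-1}<F_k\quad\text{on }K_j,\qquad\text{for }2\le j\le n\text{ and }0\le k\le j-2.
\end{equation}
This condition is void for $n\le1$. In words, $F_0$ is the value of waiting until $\zeta$, and $F_j$ is the value after the selves in $K_j$ have traded their lotteries for the certainty equivalents.

\begin{Proposition}\label{prop:test}
If $c$ is not cautious in dimension $d$, then some cascade of length one in $\R^d$ has $F_1(x)>F_0(x)$ at some $x$. If $c$ is not bold in dimension $d$, then some such cascade has $F_1(x)<F_0(x)$ at some $x$.
\end{Proposition}

Appendix~\ref{app:test} contains the proof.

\subsection{When Reasoning Helps}

\begin{Theorem}\label{thm:bold}
For each $d\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] $c$ is bold in dimension $d$.
\item[(b)] In every problem in dimension $d$, $V_{\Theta\tau}\ge V_\tau$ for every stopping law $\tau$.
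\item[(c)] In every problem in dimension $d$, $\Theta\tau$ is an equilibrium for every regular stopping law $\tau$.
\end{itemize}
\end{Theorem}

\begin{proof}
Assume (a), and let $D=\ker\tau$ and $E=\ker\Theta\tau$. The set $D\setminus E\subseteq D\setminus D^r$ is polar, so $T_E\le T_D$ a.s. We claim that
\begin{equation}\label{improve}
J_D(x)\le c_x\big[J_D(X_{T_E})\big]\le J_E(x),\qquad x\in\X.
\end{equation}
The finely closed set $\{J_D\le u\}$ contains $E$, and hence $E^r$. Also $J_D=u$ on $\partial\X$. Thus $J_D(X_{T_E})\le u(X_{T_E})$ a.s., which gives the second inequality.

For the first inequality, let $\theta$ be the shift operator. Then $T_D=T_E+T_D\circ\theta_{T_E}$ a.s.; on $\{T_E=T_D\}$ this holds because $X_{T_D}\in D^r\cup\partial\X$. By the strong Markov property, the conditional law of $u(X_{T_D})$ at time $T_E$ has certainty equivalent $J_D(X_{T_E})$. If $d\ge2$, Lemma~\ref{lem:cond} applies. If $d=1$, the inequality is trivial for $x\in E^r$. Otherwise it is the reverse of \eqref{chord}, applied to the gaps of $E$ and $D$ that contain $x$.

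On $E$ we have $V_{\Theta\tau}=u\ge J_D$. Off $E$ we have $V_{\Theta\tau}=J_E\ge J_D\ge u$. Hence $V_{\Theta\tau}\ge\max(u,J_D)\ge V_\tau$, which is (b). If $\tau$ is regular, so is $\Theta\tau$, and then $J_E=u$ on $E$. Lemma~\ref{lem:eq}(i) gives (c).

Now suppose (a) fails. Take a cascade $(\X,f,K)$ for which the open set $O:=\{F_1<F_0\}\subseteq\X\setminus K$ is nonempty. Let $u:=F_0+\eps\dist(\cdot,\R^d\setminus K)$, with $\eps>0$ so small that $u<1$. Let $\tau\equiv1$, which is regular. Then $V_\tau=F_0$ and $\ker\Theta\tau=\inte K$. Since $T_{\inte K}=T_K$ a.s.\ and $u=F_0$ on $\partial K\cup\partial\X$,
\[
V_{\Theta\tau}=F_1<F_0=u=V_\tau\quad\text{on }O.
\]
So both (b) and (c) fail.
\end{proof}

\subsection{When the Selves Agree on a Best Equilibrium}

For $d=1$, call an interval $(a,b)$ \emph{acceptable} if $u\le C_{a,b}\,u$ on it. A law is an equilibrium exactly when all the gaps of its kernel are acceptable.

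\begin{Lemma}\label{lem:union}
Let $c$ be cautious in dimension one, and let $u:[a,b]\to(0,1)$ be continuous. If $(a,b)$ is a union of acceptable intervals, then it is acceptable, and $C_{a',b'}\,u\le C_{a,b}\,u$ on every $[a',b']\subseteq[a,b]$.
\end{Lemma}

\begin{proof}
For $t\in[0,1]$ let $L_t:=C_{a,b}\big((1-t)u+t\big)$, so that $L_1\equiv1$. Let $t$ be the least value for which $u\le L_t$ on $[a,b]$, and suppose $t>0$. By continuity, the compact set $\{u=L_t\}$ is nonempty. It contains neither $a$ nor $b$, since $u<1$. Its largest point $x$ lies in an acceptable interval $(a',b')\subseteq(a,b)$, and $u(b')<L_t(b')$. Strict monotonicity and \eqref{chord} give
\[
u(x)\le C_{a',b'}\,u(x)<C_{a',b'}L_t(x)\le L_t(x),
\]
a contradiction. So $u\le L_0=C_{a,b}\,u$. For any subinterval it follows that $C_{a',b'}\,u\le C_{a',b'}L_0\le L_0$.
\end{proof}

\begin{Theorem}\label{thm:cautious}
For each $d\ge1$, the following are equivalent.
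\begin{itemize}
\item[(a)] $c$ is cautious in dimension $d$.
\item[(b)] Every problem in dimension $d$ has an optimal equilibrium.
\item[(c)] In every problem in dimension $d$, for any equilibria $\tau_1,\tau_2$ there is an equilibrium $\tau$ with $V_\tau\ge\max(V_{\tau_1},V_{\tau_2})$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a)$\Rightarrow$(b). As in \cite{HZ20}, the candidate is an intersection of equilibrium stopping regions. Let $\mathcal D$ be the family of all equilibrium kernels. It contains $\X$. By Lemma~\ref{lem:eq}, it suffices to find a Borel set $R$ such that
\begin{equation}\label{goal}
J_R\ge J_D\quad\text{on }\X,\qquad\text{for all }D\in\mathcal D.
\end{equation}

If $d=1$, take $R:=\bigcap_{D\in\mathcal D}D^r$. Each gap of $R$ is a union of gaps of equilibrium kernels. Lemma~\ref{lem:union} gives $J_R\ge u$ everywhere, and $J_R\ge J_D$ on each gap of each $D\in\mathcal D$. Since $J_D=u$ on $D^r$, \eqref{goal} follows.

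Let $d\ge2$. By (P3), applied to the sets $\X\setminus D^r$, there are $E_1,E_2,\ldots\in\mathcal D$ such that, with $R:=\bigcap_nE_n^r$, the set $R\setminus D^r$ is polar for every $D\in\mathcal D$. Hence $T_D\le T_R$ a.s.\ for every $D\in\mathcal D$ and every starting point.

Fix $D\in\mathcal D$ and $x\in\X\setminus R$. Let $\mathcal A$ be the set of stopping times $\sigma$ with $\sigma\le T_R$ $\P_x$-a.s.\ and $J(x;\sigma)\ge J_D(x)$. It contains $T_D$ and is closed under increasing limits. Since $\E_x[\zeta]<\infty$, we can choose $\sigma_1\le\sigma_2\le\cdots$ in $\mathcal A$ with
\[
\E_x[\sigma_{k+1}]\ge\sup\{\E_x[\rho]:\rho\in\mathcal A,\ \rho\ge\sigma_k\}-1/k.
\]
Their limit $\sigma$ is maximal in $\mathcal A$ up to null sets.

Suppose $\P_x[\sigma<T_R]>0$. On this event $X_\sigma\in\X\setminus R$. So for some $n$, the event $H:=\{\sigma<T_R,\ X_\sigma\notin E_n^r\}$ has positive probability. Set
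\[
\sigma':=\sigma+1_H\,T_{E_n}\circ\theta_\sigma .
\]
Then $\sigma'>\sigma$ on $H$. Also $\sigma'\le T_R$, because $T_{E_n}\le T_R$ and $T_R=\sigma+T_R\circ\theta_\sigma$ on $H$. At time $\sigma$, the conditional law of $u(X_{\sigma'})$ has certainty equivalent $J_{E_n}(X_\sigma)\ge u(X_\sigma)$ on $H$, and $u(X_\sigma)$ off $H$. Lemma~\ref{lem:cond} gives $J(x;\sigma')\ge J(x;\sigma)$, which contradicts maximality.

Therefore $\sigma=T_R$ and $J_R(x)\ge J_D(x)$. On $R^r$ we have $T_D=T_R=0$, so $J_R=J_D$ there. The finely open set $\{J_R<J_D\}$ thus lies in the polar set $R\setminus R^r$, and is empty. This proves \eqref{goal}.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). If (a) fails, take a cascade $(\X,f,K)$ and a point $x$ with $F_1(x)>F_0(x)$. Define
\[
g:=F_0-\eps\dist(\cdot,\partial\X),\qquad h(z):=c_z[g(X_{T_K})],\qquad u:=\min(g,h),
\]
with $\eps>0$ so small that $g>0$ and $h(x)>F_0(x)$. Then $u$ is continuous and equals $g$ on $K\cup\partial\X$. Hence $J_\emptyset=F_0>u$ on $\X$, and $J_K=h\ge u$ with equality on $K$. So $\emptyset$ and $K$ are equilibrium kernels. An equilibrium with value at least $F_0$ cannot stop anywhere in $\X$. Its value is therefore $F_0$, which is smaller than $h$ at $x$. Thus (c) fails.
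\end{proof}

\subsection{From the Na\"ive Law to an Equilibrium}

Dynamic consistency in all decision trees is known to force expected utility \citep{KS91}. In a given problem, it is a weaker requirement that the na\"ive law be an equilibrium: \citet[Section 4.3]{HNZ20} give a time-inconsistent problem in which it is. The next result shows what happens when this is required of all problems.

\begin{Theorem}\label{thm:naive}
For each $d\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] There is a utility function $v$ such that $c=c_v$ (if $d\ge2$), or such that $c\le c_v$ with equality on two-point lotteries (if $d=1$).
\item[(b)] In every problem in dimension $d$, the na\"ive law $\hat\tau$ is an equilibrium.
\item[(c)] In every problem in dimension $d$, $\Theta^n\hat\tau$ converges to a Pareto optimal equilibrium.
\end{itemize}
If (a) fails, then in some problem $\Theta^n\hat\tau$ converges to an equilibrium that is not Pareto optimal.
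\end{Theorem}

\begin{proof}
Assume (a), and let $U(x):=\sup_\sigma\E_x[v(u(X_\sigma))]$. The function $U$ is lower semicontinuous and $v\circ u$ is continuous. The entry time $\sigma^*\le\zeta$ of $\{U=v\circ u\}$ therefore attains $U$ \citep[Corollary 2.9]{PS06}. We have $J(x;\sigma)\le v^{-1}(U(x))$ for all $\sigma$. Equality holds for $\sigma^*$; when $d=1$, this is because $X_{\sigma^*}$ takes at most two values. Hence $N=\{U=v\circ u\}\cap\X$ and $V_{\hat\tau}=\sup_\sigma J(\cdot\,;\sigma)$. In particular, $J_N\ge u$ off $N$ and $J_N\le u$ on $N$. So $\hat\tau$ is an optimal equilibrium, and (b) and (c) hold.

For the converse, we first describe a situation in which (b) and (c) fail. Suppose that $\hat\tau$ is regular and that there are open balls $O',O$ with $\overline{O'}\subset O\subset\X$, and a number $m$, such that
\begin{equation}\label{dip}
J_N<u\ \text{ on }O,\qquad u=m\ \text{ on }\partial O',\qquad u<m\ \text{ on }O'.
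\end{equation}
Then $\hat\tau$ is not an equilibrium. By Lemma~\ref{lem:eq}(iii), $\Theta^n\hat\tau$ converges to an equilibrium whose kernel $D$ contains $O$. For $D':=D\setminus O'$ we have $J_{D'}=J_D$ off $O'$, and $J_{D'}=m>u=J_D$ on $O'$. So $D'$ is an equilibrium kernel, and the limit is not Pareto optimal. It remains to show that either \eqref{dip} can be arranged or (a) holds.

In the first two cases below we choose a function $g$, numbers $m'<m$, and an open ball $O_1$ with closure in $\X$. Given these, take open balls with $\overline{O'}\subset O$ and $\overline O\subset O_1$, and define
\begin{equation}\label{glue}
u:=(1-\chi)g+\chi\psi .
\end{equation}
Here $\chi$ is continuous with values in $[0,1]$, equal to $1$ on $O$ and to $0$ off $O_1$. The function $\psi$ is continuous with values in $[m',m]$, and $\psi<m$ exactly on $O'$.

\emph{Case 1: for some $\X,f,x,\sigma$ we have $c_x[F_0(X_\sigma)]>F_0(x)$.} Choose $m'<m$ strictly between these two numbers. Let $g:=F_0-\eps\dist(\cdot,\partial\X)$, with $\eps>0$ so small that $g>0$ and $c_x[g(X_\sigma)]>m$. By lower semicontinuity, there is a ball $O_1\ni x$ on which $F_0(z)<m'$ and $\sup_\rho c_z[g(X_\rho)]>m$. Define $u$ by \eqref{glue}, and note that $u\ge g$. On $O_1$, stopping is not optimal, because $u\le m$. On $\X\setminus O_1$ it is not optimal either, because $J(\cdot\,;\zeta)=F_0>u$. So $N=\emptyset$ and $J_N=F_0$, and \eqref{dip} holds.

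\emph{Case 2: Case 1 does not occur, and $F_1(x)<F_0(x)$ for some cascade $(\X,f,K)$ and some $x$.} Choose $m'<m$ and a ball $O_1\ni x$, with closure in $\X\setminus K$, on which $F_1<m'<m<F_0$. Let $g:=F_0-\eps\dist(\cdot,K\cup\partial\X)$, with $\eps>0$ so small that $g>0$, and define $u$ by \eqref{glue}. Then $u\le F_0$, with equality exactly on $K\cup\partial\X$. Since Case 1 does not occur, $J(\cdot\,;\sigma)\le F_0$ for all $\sigma$, with equality for $\sigma=\zeta$. So $N=K$ and $J_N=F_1$, and \eqref{dip} holds.

\emph{Case 3: neither case occurs.} Then $F_1=F_0$ for every cascade of length one. By Proposition~\ref{prop:test}, $c$ is both cautious and bold in dimension $d$. We now use the classical argument for quasi-arithmetic means. Let $v$ be the inverse of the increasing homeomorphism $p\mapsto c((1-p)\delta_0+p\delta_1)$ of $[0,1]$. Let $\mu=\sum_ip_i\delta_{y_i}$ be finitely supported, with at most two atoms if $d=1$. The lottery $\mu_i:=(1-v(y_i))\delta_0+v(y_i)\delta_1$ has $c(\mu_i)=y_i$, so
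\[
c(\mu)=c\Big(\sum_ip_i\mu_i\Big)=v^{-1}\Big(\sum_ip_iv(y_i)\Big)=c_v(\mu).
\]
If $d\ge2$, continuity gives $c=c_v$.

If $d=1$, let $\mu$ be any lottery carried by an interval $[y_0,y_1]\subset(0,1)$ with $y_0<y_1$. Take $\X=(0,1)$, $f(0)=y_0$ and $f(1)=y_1$. Then $v\circ F_0$ is affine. By Skorokhod embedding, there are $x$ and $\sigma\le\zeta$ such that $F_0(X_\sigma)$ has law $\mu$ under $\P_x$. Optional sampling gives $F_0(x)=c_v(\mu)$. As Case 1 does not occur, $c(\mu)\le c_v(\mu)$. By continuity this holds on all of $\Pc$.
\end{proof}

Case 3 also shows that for $d\ge2$, only expected utility is both bold and cautious. Every other agent is therefore either hurt by reasoning in some problem or left without an optimal equilibrium in some problem.

\section{Application to Probability Distortion}\label{sec:dist}

A \emph{distortion} is a continuous, strictly increasing map $w$ of $[0,1]$ onto itself. It defines
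\[
c^w(\mu):=\int_0^1w\big(\mu((y,1])\big)\,dy,
\]
which satisfies Assumption~\ref{asm} and commutes with increasing affine changes of the outcomes. The reflection in Remark~\ref{rem:rep} turns $c^w$ into $c^{\bar w}$, where $\bar w(p):=1-w(1-p)$.

\subsection{The Role of the Dimension}

For $y_0\le y_1$ we have $c^w((1-p)\delta_{y_0}+p\delta_{y_1})=y_0+w(p)(y_1-y_0)$. So $c^w$ is cautious in dimension one if and only if
\begin{equation}\tag{C}\label{C}
w\big(a+p(b-a)\big)\ge w(a)+w(p)\big(w(b)-w(a)\big)\qquad\text{for all }0\le a\le b\le1,\ p\in[0,1],
\end{equation}
and bold in dimension one if and only if
\begin{equation}\tag{B}\label{B}
w\big(a+p(b-a)\big)\le w(a)+w(p)\big(w(b)-w(a)\big)\qquad\text{for all }0\le a\le b\le1,\ p\in[0,1].
\end{equation}

\begin{Example}\label{eg:w}
(i) The power $w(p)=p^\eta$ satisfies \eqref{C} for $\eta\ge1$ and \eqref{B} for $0<\eta\le1$. To see this, put $h=p(b-a)$ and compare the values of the monotone function $z\mapsto(z+h)^\eta-z^\eta$ at $z=a$ and at $z=pa$.

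(ii) The quadratic $w(p)=\eta p^2+(1-\eta)p$, with $0<\eta<1$, satisfies \eqref{C}. Indeed, for $a<b$,
\[
\frac{w(a+p(b-a))-w(a)}{w(b)-w(a)}=p-\eta'p(1-p),\qquad\eta':=\frac{\eta(b-a)}{\eta(a+b)+1-\eta}\le\eta .
\]

(iii) The Wang transform $w(p)=\Phi(\Phi^{-1}(p)+\ell)$, with $\Phi$ the standard normal distribution function, satisfies \eqref{B} for $\ell\ge0$. The planar set
\[
A:=\{z_1\le\Phi^{-1}(a)\}\cup\{z_1\le\Phi^{-1}(b),\ z_2\le\Phi^{-1}(p)\}
\]
has standard Gaussian measure $a+p(b-a)$. By the Gaussian isoperimetric inequality \citep{Bo75}, its $\ell$-neighborhood has measure at least $w(a+p(b-a))$. That neighborhood lies in $A+(\ell,\ell)$, whose measure is the right-hand side of \eqref{B}. By reflection, $w$ satisfies \eqref{C} for $\ell\le0$.
\end{Example}

These properties are all lost in the plane. We say that a problem \emph{needs infinitely many rounds} if it has a regular stopping law $\tau$ such that, for every $n$, $\Theta^{n+1}\tau$ and $\Theta^n\tau$ differ on a nonempty open set.

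\begin{Theorem}\label{thm:w}
Let $c=c^w$, where $w$ is a distortion other than the identity.
\begin{itemize}
\item[(i)] Let $d\ge2$. Then $c$ is neither bold nor cautious in dimension $d$, and some problem in dimension $d$ needs infinitely many rounds.
\item[(ii)] Let $d=1$. If $w(p)<p$ for some $p$, then \eqref{B} fails and some problem needs infinitely many rounds. If $w(p)>p$ for some $p$, then \eqref{C} fails.
\item[(iii)] In every dimension, there is a problem in which $\Theta^n\hat\tau$ converges to an equilibrium that is not Pareto optimal.
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{app:w}. For $d\ge2$, the worst-case number of rounds thus jumps from one to infinity under an arbitrarily small distortion. In dimension one, a distortion that crosses the diagonal, as the usual inverse $S$-shaped ones do, is neither bold nor cautious.

\subsection{Geometric Brownian Motion and Monotone Payoffs}

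We now turn to the model of \citet[Section 4]{HNZ20}. The state $X$ is a driftless geometric Brownian motion on $(0,\infty)$, with $X_\infty:=0$. The payoff $u$ is continuous and nondecreasing with $u(0)=0$, and $J(x;\sigma)=\int_0^\infty w(\P_x[u(X_\sigma)>y])\,dy$. The definitions of Section~\ref{sec:setup} apply with $\zeta=\infty$. By Lemma B.1 of that paper, on a gap $(a,b)$ of $D$, with $a\ge0$,
\begin{equation}\label{gbm}
J_D(x)=u(a)+w\Big(\frac{x-a}{b-a}\Big)\big(u(b)-u(a)\big)\ \text{ if }b<\infty,\qquad J_D(x)=u(a)\ \text{ if }b=\infty.
\end{equation}
Since the state space is unbounded, we use the growth condition
\begin{equation}\label{growth}
\limsup_{x\to\infty}\Big(u(x)-\limsup_{b\to\infty}w(x/b)\,u(b)\Big)=\sup u .
\end{equation}
Every bounded payoff satisfies it.

\begin{Proposition}\label{prop:gbm}
In this model the following hold.
\begin{itemize}
\item[(i)] Under \eqref{B}, for every payoff and every law $\tau$, the law $\Theta\tau$ is an equilibrium and $V_{\Theta\tau}\ge V_\tau$. If \eqref{B} fails, both conclusions fail for some bounded payoff and some $\tau$.
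\item[(ii)] Under \eqref{C}, an optimal equilibrium exists for every payoff satisfying \eqref{growth}. If \eqref{C} fails, some bounded payoff has no optimal equilibrium.
\end{itemize}
\end{Proposition}

Appendix~\ref{app:gbm} contains the proof. The case study in \citet[Section 4.3]{HNZ20} has $u(x)=(x-K)^+$ and the quadratic distortion of Example~\ref{eg:w}(ii), and finds an equilibrium that is optimal among threshold equilibria. For large $x$, the expression in parentheses in \eqref{growth} is then $\eta x-K$. So part (ii) applies and yields an equilibrium that is optimal among all equilibria.

Our last example shows how costly reasoning can be for an ordinary payoff.

\begin{Example}\label{eg:ruin}
Suppose that $w(p)/p\to\infty$ as $p\downarrow0$ and $(1-w(p))/(1-p)\to\infty$ as $p\uparrow1$. This holds for the three inverse $S$-shaped families considered in \cite{HNZ20}. Let $u(x)=\min(x,1)^k$ with $k\ge1$.

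For $x<1$ and small $\delta>0$, stopping on exit from $(x-\delta,1)$ beats stopping at once, by \eqref{gbm} and the first limit. For $x\ge1$, stopping at once is optimal. The na\"ive kernel is therefore $[1,\infty)$, and $V_{\hat\tau}(x)=w(x)$ for $x<1$.

No equilibrium kernel has a gap $(a,b)$ with $a<1$. If $b>1$, then $J_D(1)<u(1)$. If $b\le1$, the second limit gives $J_D<u$ just below $b$; this is the unraveling argument of \cite{ES18}. Hence every equilibrium has value $u$. By \citet[Theorem 4.1]{HNZ20}, $\Theta^n\hat\tau$ converges to an equilibrium. So reasoning changes the value at $x<1$ from $w(x)$ to $x^k$. Given $\eps>0$, take $x$ close to $1$ and then $k$ large. The value then falls from above $1-\eps$ to below $\eps$.

The limit is not reached in finitely many rounds. If $(0,b)$ is a gap of $\ker\Theta^n\hat\tau$, then $w(x/b)b^k>x^k$ for all small $x$, so the next kernel again has a gap adjacent to $0$.

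Here the na\"ive law is a threshold law that is not an equilibrium, so neither pattern in \citet[Section 5]{HNZ20} occurs. The case $k=1$ should be compared with Proposition 4.2(i) there. Its proof treats the maximizer $y^*$ of $u$ as being reached surely, whereas it is reached with probability $x/y^*$.
\end{Example}

\section{Conclusions}\label{sec:concl}

When a later self switches to stopping, it replaces one branch of an earlier self's lottery by a sure amount. A bold agent welcomes every such voluntary switch, so reasoning helps him and ends after one round. A cautious agent welcomes every voluntary switch to continuing, so his selves agree on the equilibrium that continues longest. For Brownian problems on bounded domains, we have shown that these conditions are also necessary. In dimension one they involve only two-outcome lotteries, and some nonlinear distortions satisfy them. In higher dimensions no nonlinear distortion does.

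Our results concern pure Markovian laws and equilibria defined as fixed points of $\Theta$. We have not considered refinements in which a self can deviate for a short period of time. We also leave open the exact worst-case number of rounds in dimension one when $w(p)\ge p$ for all $p$ but \eqref{B} fails.

\appendix

\section{Proof of Proposition \ref{prop:test}}\label{app:test}

For a cascade, let $m_j(x)$ be the $\P_x$-law of $Z_j:=F_{j-1}(X_{T_{D_j}})$, so that $F_j=c\circ m_j$. Call $(\mu_0,\dots,\mu_n)\in\Pc^{n+1}$ \emph{attainable} if it lies in the closure of the set of vectors $(m_0(x),\dots,m_n(x))$, taken over all cascades of length $n$ in $\R^d$ and all $x\in\X\setminus D_n$.

\begin{Lemma}\label{lem:attain}
Let $d\ge2$, and let $(\mu_0,\dots,\mu_n)$ be attainable.
\begin{itemize}
\item[(i)] For all $\nu\in\Pc$ and $\lambda\in[0,1]$, the vector $(\lambda\mu_j+(1-\lambda)\nu)_{0\le j\le n}$ is attainable. In particular, every single lottery is attainable.
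\item[(ii)] If $c(\mu_n)<c(\mu_k)$ for all $k<n$, then $(\mu_0,\dots,\mu_n,\delta_{c(\mu_n)})$ is attainable.
\end{itemize}
\end{Lemma}

\begin{proof}
The attainable vectors form a closed set and $c$ is continuous. We may therefore assume that $\mu_j=m_j(x)$ for some cascade and some $x\in\X\setminus D_n$.

(i) By iteration and density, it suffices to treat $\nu=\delta_y$ and $\lambda=1-p$, with $y,p\in(0,1)$. The idea is to place a tiny absorbing ball next to $x$.

For small $r>0$, consider closed balls of radius $s\in(0,r)$ around a fixed point at distance $r$ from $x$. The $\P_x$-probability of hitting such a ball before $\zeta$ is continuous in $s$, because a path that touches the ball enters its interior immediately. It tends to $1$ as $s\uparrow r$. It tends to $0$ as $s\downarrow0$, because points are polar. So one of these balls, $A_r$, satisfies $\P_x[T_{A_r}<\zeta]=p$.

The set $D_n$ is at a positive distance from $x$. The formula for exit probabilities from an annulus centered at $x$ therefore gives
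\begin{equation}\label{small}
\sup_{z\in D_n}\P_z[T_{A_r}<\zeta]\to0\qquad\text{as }r\downarrow0.
\end{equation}
By the strong Markov property at $T_{D_j}$, it follows that $\P_x[T_{A_r}<T_{D_j}]\to p$ for each $j$.

Replace $\X$ by the smooth domain $\X\setminus A_r$, extend $f$ by the value $y$ on $\partial A_r$, and keep $K_1,\dots,K_n$. Denote the new objects by $F_j^r$, $Z_j^r$ and $m_j^r$. We show by induction on $j$ that, as $r\downarrow0$,
\begin{equation}\label{conv}
F_j^r\to F_j\ \text{ uniformly on }D_n\cup\partial\X,\qquad m_j^r(x)\to(1-p)\,m_j(x)+p\,\delta_y .
\end{equation}
On $\{T_{A_r}<T_{D_j}\}$ we have $Z_j^r=y$. Off this event, $Z_j^r-Z_j\to0$ uniformly; this is trivial for $j=0$, and is the induction hypothesis for $j\ge1$. Let $\varphi\in C([0,1])$ and $h(z):=\E_z[\varphi(Z_j)]$, which is continuous. The strong Markov property at $T_{A_r}$ gives, uniformly in $z\in D_n\cup\{x\}$,
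\begin{align*}
\E_z[\varphi(Z_j^r)]&=h(z)+\E_z\big[\big(\varphi(y)-h(X_{T_{A_r}})\big)1_{\{T_{A_r}<T_{D_j}\}}\big]+o(1)\\
&=h(z)+\big(\varphi(y)-h(x)\big)\,\P_z[T_{A_r}<T_{D_j}]+o(1).
\end{align*}
Taking $z=x$ gives the second limit in \eqref{conv}. The first follows from \eqref{small} and the uniform continuity of $c$, since $F_j^r=F_j=f$ on $\partial\X$. By \eqref{conv} and compactness, the strict inequalities \eqref{casc} persist for small $r$. This proves (i).

(ii) For small $r$, the shell $K_{n+1}:=\{z:r\le|z-x|\le2r\}$ and the ball it encloses lie in $\X\setminus D_n$, and $F_n<F_k$ on $K_{n+1}$ for all $k<n$. Adding this shell gives a cascade of length $n+1$ with the same $m_0,\dots,m_n$. A path from $x$ first meets $D_{n+1}$ on the sphere $|z-x|=r$. Hence $m_{n+1}(x)\to\delta_{F_n(x)}$ as $r\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $d\ge2$. By Lemma~\ref{lem:attain}, the vectors $(\mu)$, $(\mu,\delta_{c(\mu)})$ and
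\[
\big(\lambda\mu+(1-\lambda)\nu,\ \lambda\delta_{c(\mu)}+(1-\lambda)\nu\big)
\]
are attainable for all $\mu,\nu,\lambda$. A strict inequality between the two sides of \eqref{NCI} therefore gives the same strict inequality between $F_0(x)$ and $F_1(x)$ for some cascade.

Let $d=1$, and suppose there is a strict inequality between the two sides of \eqref{NCI1}. Write $\mu=(1-a)\delta_{y_0}+a\delta_{y_1}$ and $\nu=(1-b)\delta_{y_0}+b\delta_{y_1}$. By continuity and symmetry, we may assume that $0<a<b<1$ and $y_0,y_1,\lambda\in(0,1)$. Take $\X=(0,1)$, $f(0)=y_0$, $f(1)=y_1$, and $K=[a-\eps,a]\cup[b,b+\eps]$ with $\eps$ small. At $x=\lambda a+(1-\lambda)b$, the two sides of \eqref{NCI1} are $F_0(x)$ and $F_1(x)$.
\end{proof}

\section{Proof of Theorem \ref{thm:w}}\label{app:w}

\begin{Lemma}\label{lem:rounds}
Let $c=c^w$. If there are cascades of every length in $\R^d$, then some problem in dimension $d$ needs infinitely many rounds.
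\end{Lemma}

\begin{proof}
Given a cascade of length $n$, put
\[
u:=\min_{0\le k\le n}F_k+\eps\dist(\cdot,\R^d\setminus D_n).
\]
On $K_j$ we have $F_k=F_{j-1}$ for $k\ge j-1$. By \eqref{casc}, the minimum equals $F_{j-1}$ there. Choose $\eps>0$ so small that $u<1$ and that $u<F_k$ on $K_j$ whenever $k\le j-2$.

Starting from $\tau\equiv1$, we claim that $\ker\Theta^j\tau=\inte D_j$ for $0\le j\le n$. This holds for $j=0$; suppose it holds for some $j<n$. Since $u=F_{j-1}$ on $\partial D_j\cup\partial\X$, we have $J_{\inte D_j}=F_j$ outside $\inte D_j$. Outside $\inte D_j$, the inequality $u>F_j$ holds exactly on $\inte K_{j+1}$. The claim follows from Lemma~\ref{lem:eq}(iii).

Call this problem $(\X_n,u_n)$. The iteration is unaffected by translations and dilations of space and by increasing affine changes of the payoff. So we may assume that the sets $\overline{\X}_n$ are disjoint, lie in $\{|z|<1,\ z_1>0\}$ and converge to the origin, and that $|u_n-\frac12|\le\frac1{4n}$. Together with the value $\frac12$ at the origin, the $u_n$ define a continuous function on a compact set. Extend it to a continuous function from the closed unit ball to $[\frac14,\frac34]$.

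In the unit ball, let $\tau$ stop exactly outside $\bigcup_n\X_n$. This law is regular, and on $\X_n$ its iterates are those of the $n$th problem. Each round therefore changes the law on a nonempty open set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w}(i)]
For a nondegenerate closed interval $I\subseteq[0,1]$, let $S(I)>0$ be the increment of $w$ over $I$ divided by the length of $I$. Define
\[
R:=\sup\{S(I)/S(I'):\ \max I\le\min I'\}\in(0,\infty].
\]
If $R<\infty$, the choice $I=[0,t]$ and $I'=[t',1]$ gives
\begin{equation}\label{R}
w(t)(1-t')\le R\,t\,(1-w(t')),\qquad0\le t\le t'\le1.
\end{equation}
Equality in \eqref{R} with $t=t'\in(0,1)$ forces $w$ to be affine on both $[0,t]$ and $[t,1]$, since otherwise a subinterval would give a larger ratio. As $w$ is not the identity, this happens for at most one $t$. Denote that value by $t_0$. If there is none, or if $R=\infty$, set $t_0:=0$.

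We prove the following statement for all $n\ge0$.
\begin{itemize}
\item[$(H_n)$] There is an attainable vector $(\mu_0,\dots,\mu_n)$ such that $y:=c(\mu_n)\in(0,1)$ satisfies $y<c(\mu_k)$ for all $k<n$, and $z\mapsto\mu_n((z,1])$ equals a constant in $(0,1)\setminus\{t_0\}$ near $y$.
\end{itemize}
For $n=0$, take $\mu_0=(1-t)\delta_0+t\delta_1$ with $t\in(0,1)\setminus\{t_0\}$. Now assume $(H_n)$.

\emph{Step 1: comparing gains and losses relative to $y$.} For $k\le n$ let $G_k(z):=\mu_k((z,1])$ and
\[
P_k:=\int_y^1G_k,\qquad Q_k:=\int_0^y(1-G_k),\qquad\tilde P_k:=\int_y^1w(G_k),\qquad\tilde Q_k:=\int_0^y\big(1-w(G_k)\big).
\]
Then $\tilde P_k-\tilde Q_k=c(\mu_k)-y\ge0$, and $(H_n)$ gives $P_k>0$. We claim that
\begin{equation}\label{QP}
Q_k<R\,P_k\qquad\text{for all }k\le n.
\end{equation}
This is clear if $R=\infty$ or $Q_k=0$. Otherwise $\tilde Q_k>0$. Apply \eqref{R} with $t=G_k(z)$ and $t'=G_k(z')$, and integrate over $z'<y<z$. This gives the second inequality in
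\[
\tilde Q_kQ_k\le\tilde P_kQ_k\le R\,P_k\tilde Q_k .
\]
For $k<n$ the first inequality is strict. For $k=n$ the second is strict, because \eqref{R} is strict for $z,z'$ near $y$. This proves \eqref{QP}.

\emph{Step 2: choosing two probability levels.} By \eqref{QP}, there are intervals $I=[t_1,t_2]$ and $I'=[s_1,s_2]$ with $t_2\le s_1$, and numbers $0<\alpha<S(I)$ and $\beta>S(I')$, such that
\[
\alpha P_k>\beta Q_k\qquad\text{for all }k\le n.
\]
We may assume that $I$ contains neither $0$ nor $t_0$. Indeed, if $t_0$ is interior to $I$, split $I$ there and keep a part with the larger slope; then shrink the interval slightly.

Let $t$ minimize $w(p)-\alpha p$ over $I$, and let $s$ minimize $w(p)-\beta p$ over $I'$. The slope conditions give $t<t_2$ and $s>s_1$. With $\lambda:=\min(t_2-t,\,s-s_1)>0$, we have $t+\lambda<s$ and
\begin{equation}\label{slopes}
w(t+h)-w(t)\ge\alpha h,\qquad w(s)-w(s-h)\le\beta h,\qquad0\le h\le\lambda .
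\end{equation}

\emph{Step 3: the next vector.} Multiplying all outcomes by a constant in $(0,1)$ preserves $(H_n)$ and the ratios $Q_k/P_k$. So we may assume that $y<w(t)$. Put $\mu_{n+1}:=\delta_y$ and
\[
\mu_k':=\lambda\mu_k+(1-s)\delta_0+(s-t-\lambda)\delta_y+t\delta_1,\qquad0\le k\le n+1.
\]
By Lemma~\ref{lem:attain}, $(\mu_0',\dots,\mu_{n+1}')$ is attainable. For $k\le n$, the tail function of $\mu_k'$ is $s-\lambda(1-G_k)$ on $(0,y)$ and $t+\lambda G_k$ on $(y,1)$. The tail function of $\mu_{n+1}'$ is $s$ on $(0,y)$ and $t$ on $(y,1)$. By \eqref{slopes},
\begin{equation}\label{drop}
c(\mu_k')-c(\mu_{n+1}')\ge\lambda(\alpha P_k-\beta Q_k)>0,\qquad k\le n.
\end{equation}
Moreover, $c(\mu_{n+1}')=y\,w(s)+(1-y)\,w(t)$ lies in $(y,1)$, where the tail function of $\mu_{n+1}'$ equals $t\ne t_0$. This proves $(H_{n+1})$.

There are thus cascades of every length, and Lemma~\ref{lem:rounds} applies. Inequality \eqref{drop} with $n=0$ shows that $c^w$ is not bold. The same holds for $c^{\bar w}$, so $c^w$ is not cautious.
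\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w}(ii) and (iii)]
Suppose $w(p)<p$. We first show that for every continuous, strictly increasing function $g$ on an interval $[a_0,b_0]$, there is a subinterval $[a,b]$ with
\begin{equation}\label{avg}
g\big(a+p(b-a)\big)-g(a)>w(p)\big(g(b)-g(a)\big).
\end{equation}
Otherwise, integrate the reverse inequality, with $b=a+h$, over $a\in[a_0,b_0-h]$. Dividing by $h$ and letting $h\downarrow0$ gives $p\,(g(b_0)-g(a_0))\le w(p)(g(b_0)-g(a_0))$, a contradiction.

Taking $g=w$ shows that \eqref{B} fails. Applying this to $\bar w$ proves the assertion about \eqref{C}.

Next we build cascades on $\X=(0,1)$, with $f(0)=\frac14$ and $f(1)=\frac34$. Suppose we have a cascade of length $n$ and an open interval $O\subseteq\X\setminus D_n$ on which $F_n$ is strictly increasing and $F_n<F_k$ for all $k<n$. For $n=0$, take $O=\X$. Choose $[a,b]\subset O$ such that \eqref{avg} holds for $g=F_n$, and let $K_{n+1}:=[a-\eps,a]\cup[b,b+\eps]\subset O$. This gives a cascade of length $n+1$. On $[a,b]$, the function $F_{n+1}=C_{a,b}F_n$ is strictly increasing. By \eqref{avg} it is smaller than $F_n$ on an open interval around $a+p(b-a)$, which serves as the next $O$. Lemma~\ref{lem:rounds} completes the proof of (ii).

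Finally, condition (a) of Theorem~\ref{thm:naive} implies that $c$ is both bold and cautious in dimension $d$. Parts (i) and (ii) rule this out, so (iii) follows from that theorem.
\end{proof}

\section{Proof of Proposition \ref{prop:gbm}}\label{app:gbm}

By \eqref{gbm}, on a bounded interval the values of stopping laws are the same as for Brownian motion. After an affine normalization of $u$, the one-dimensional results of Section~\ref{sec:main} therefore apply on every such interval.

(i) Assume \eqref{B}, and let $D=\ker\tau$ and $E=\ker\Theta\tau\supseteq D$. It suffices to show that $J_E\ge J_D$, as the two conclusions then follow as in Theorem~\ref{thm:bold}. On $D^r$ both sides equal $u$. On a bounded gap of $D$ the inequality is \eqref{improve}. On a gap $(a,\infty)$ we have $J_D=u(a)$ and $X_{T_E}\ge a$, so it holds by monotonicity.

If \eqref{B} fails, then by continuity it fails for some $0<a<b<1$ and $p\in(0,1)$. Choose a continuous nondecreasing $u$ with $u=w$ on $\{0\}\cup[a,b]$, $u>w$ on $(0,a)\cup(b,1)$, and $u=1$ on $[1,\infty)$. Let $\ker\tau=[1,\infty)$. Then $V_\tau=w$ on $(0,1)$, and $\Theta\tau$ stops exactly outside $[a,b]$. At $x=a+p(b-a)$,
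\[
V_{\Theta\tau}(x)=w(a)+w(p)\big(w(b)-w(a)\big)<w(x)=u(x)=V_\tau(x),
\]
so both conclusions fail.

(ii) Assume \eqref{C} and \eqref{growth}. The case $u\equiv0$ is trivial. Suppose $u$ attains its supremum, first at $b_0>0$. By \eqref{gbm}, no gap of an equilibrium kernel contains $b_0$, and every equilibrium has value $u(b_0)$ on $[b_0,\infty)$. We obtain an optimal equilibrium by stopping on $[b_0,\infty)$ and applying Theorem~\ref{thm:cautious} on $(0,b_0)$.

Now suppose $u$ does not attain its supremum. By \eqref{gbm}, all gaps of equilibrium kernels are bounded. Let $G$ be their union, and suppose $G\supseteq[a_0,\infty)$ for some $a_0>0$. For each integer $n>a_0$, cover $[a_0,n]$ by finitely many such gaps, each meeting $[a_0,n]$. Their union $(a_n,b_n)$ is acceptable by Lemma~\ref{lem:union}. For $a_0\le x\le n$, this gives
\[
u(x)\le u(a_n)+w\Big(\frac{x-a_n}{b_n-a_n}\Big)u(b_n)\le u(a_0)+w(x/b_n)\,u(b_n).
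\]
Let $n\to\infty$ and then $x\to\infty$. By \eqref{growth}, $\sup u\le u(a_0)$, a contradiction. So every component of $G$ is bounded. Lemma~\ref{lem:union} then shows, as in Theorem~\ref{thm:cautious}, that $(0,\infty)\setminus G$ is the kernel of an optimal equilibrium.

Finally, suppose \eqref{C} fails. By continuity it fails for some $0<a<b<1$ and $p\in(0,1)$; put $x=a+p(b-a)$. For $\eps\in(0,1)$, the function $g:=w-\eps w(1-w)$ is increasing on $[0,1]$. Let $h$ equal $C_{0,a}\,g$, $C_{a,b}\,g$ and $C_{b,1}\,g$ on the three corresponding intervals. Then $h$ is continuous and increasing, and $h(x)>w(x)$ if $\eps$ is small. Set $u:=\min(g,h)$ on $[0,1]$ and $u:=1$ on $[1,\infty)$.

The sets $[1,\infty)$ and $\{a,b\}\cup[1,\infty)$ are equilibrium kernels, with values $w$ and $h$ on $(0,1)$. An optimal equilibrium would have value at least $w>u$ on $(0,1)$, so it would not stop there. No gap of its kernel can contain $1$, the first maximizer of $u$. Its value on $(0,1)$ would therefore be $w$, which is smaller than $h$ at $x$. Hence there is no optimal equilibrium. \qed

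\end{document}
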